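# The Cost of Unknown Weights: Matching Bounds on the Matrix-Vector Complexity of Fusing Spiked GOE Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $q$ symmetric $N\times N$ matrices that share a rank-one signal in independent Gaussian (GOE) noise. Their signed SNRs are unknown and have Euclidean norm $\lambda>1$. We ask how many matrix-vector products are needed to match the accuracy of the optimally weighted sum. Let $N\to\infty$ first and then $q\to\infty$. If $\sqrt q/\lambda^2$ is held strictly between the largest zeros of the Hermite polynomials of degrees $\ell$ and $\ell+1$, the answer is $\Theta(q^\ell\log N)$. If $1\ll\lambda\ll q^{1/4}$, it is $\exp((1+o(1))q\lambda^{-4}\log\lambda)\log N$. The lower bounds hold for all adaptive randomized algorithms and use no hardness conjecture. They are attained by a fusion algorithm with matrix-valued weights.**

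## I. Introduction

Several sensing modalities can jointly reveal a signal that none of them reveals alone. To realize this gain, a fusion rule must weight each modality by its SNR, which usually has to be learned from the same data.

Nayar and Nadakuditi [1] studied this problem for the signal-plus-noise matrices

$$\widetilde X_i=X_i+\theta_i uu^T,\qquad i=1,\dots,q, \tag{1}$$

where the $\theta_i$ may have either sign. For Wigner noise, they showed that the optimal weights are proportional to $\theta$. These weights give squared overlap $1-\lambda^{-2}$ with $u$ whenever $\lambda:=\|\theta\|_2>1$. Their algorithm OptFuse reads each $\theta_i$ from an outlying eigenvalue of $\widetilde X_i$, so it needs every $|\theta_i|>1$. This excludes the part of the recoverable region where fusion matters most. We ask at what cost any data-driven method can cover that part.

The sum of squares $\sum_i\widetilde X_i^2$ succeeds when $\lambda^4\gtrsim q$. Below that scale there is evidence of hardness based on low-degree conjectures [3], [4]. Model (1) is also an unbalanced form of tensor PCA, for which the Kikuchi hierarchy trades running time against SNR [5], [6], [7]. Unconditional lower bounds for tensor PCA are known under memory constraints [8], and for contraction queries at or above the unfolding scale [9]. The closest lower bound to ours is that of Simchowitz, El Alaoui and Recht [10]. They show that a single spiked GOE matrix of fixed SNR requires order $\log N$ matrix-vector products. That bound does not capture the cost of not knowing $\theta$.

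Our main contribution is an unconditional lower bound on this cost, together with an algorithm that meets it. For GOE noise, write the necessary number of products as $\mathcal C(q,\lambda)\log N$ in the limit $N\to\infty$. Let $h_\ell$ be the largest zero of the probabilists' Hermite polynomial $He_\ell$. We prove that, as $q\to\infty$ with $\sqrt q/\lambda^2$ fixed,

$$h_\ell<\sqrt q/\lambda^2<h_{\ell+1}\quad\Longrightarrow\quad \mathcal C(q,\lambda)=\Theta(q^\ell).$$

Thus the cost jumps by a full factor of $q$ at each of infinitely many explicit thresholds. We also find $\log\mathcal C$ to first order for $1\ll\lambda\ll q^{1/4}$, and show that $\mathcal C$ is exponential in $q$ for fixed $\lambda$.

The lower bounds borrow two tools from coding theory. The first is the use of Krawtchouk polynomials and quadrature [11], [12]. The second is the comparison of Holevo information with the correlation of the pretty good measurement, which [13] uses to bound code rates. The algorithm combines the lifting idea of [5], in the bosonic form of [6], with a Bethe Hessian recursion [14].

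Section II sets up the model and reduces adaptive algorithms to triangular linear systems. Section III proves the lower bounds, and Section IV develops the algorithm. Section V combines the two, and Section VI closes with open questions.

## II. Model for fusion by matrix-vector products

In (1), let $q\ge2$ and let $u$ be uniform on the unit sphere. The $X_i$ are GOE matrices, independent of each other and of $u$, with variance $1/N$ off the diagonal and $2/N$ on it. This noise belongs to both of the models in [1]. For any matrices $M_1,\dots,M_q$, write $M(w)=\sum_i w_iM_i$. Logarithms are natural.

For a unit vector $w$, the matrix $\widetilde X(w)$ is a GOE matrix with a spike of size $\vartheta=\langle w,\theta\rangle$. We use the following facts [2].

- If $\vartheta\le1$, its top eigenvalue tends to $2$.
- If $\vartheta>1$, its top eigenvalue tends to $\vartheta+1/\vartheta$ and the others lie in $[-2-o(1),2+o(1)]$. The squared overlap of its top eigenvector with $u$ tends to $1-\vartheta^{-2}$.

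An algorithm knows $q$ and $\lambda>1$, but not $\theta$. A *query* chooses $w$ and $v$ and receives $\widetilde X(w)v$. Queries may be adaptive and randomized, and all other computation is free. The output is a unit vector $\hat u$.

Let $\mathcal C(q,\lambda)$ be the infimum of the constants $C$ for which some algorithm makes at most $C\log N$ queries for large $N$ and satisfies

$$\langle\hat u,u\rangle^2\to1-\lambda^{-2}\quad\text{in probability, for every }\theta\text{ with }\|\theta\|_2=\lambda. \tag{2}$$

If $\theta$ were known, power iteration on $\widetilde X(\theta)$ would achieve (2) with a constant independent of $q$.

For the lower bounds we let a single query return all of $\widetilde X_1v,\dots,\widetilde X_qv$. We also hide only the signs, by taking

$$\theta=\lambda x/\sqrt q,\qquad x\text{ uniform on }\{\pm1\}^q. \tag{3}$$

Put $s=\lambda^{-2}/(1+N^{-1/3})$. Call $(A_1,\dots,A_q,\eta)$ *admissible* if the $A_i$ are strictly lower triangular $T\times T$ matrices, $\eta\in\mathbb R^T$ has $\|\eta\|^2\le N^{1/50}$, and

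$$\sum_i A_iA_i^T\preceq (qs)^{-1}I. \tag{4}$$

**Theorem 1.** *Assume (3) and $q,\lambda,T\le N^{1/100}$. Every algorithm making fewer than $T$ queries satisfies*

$$\mathbb P\big(\langle\hat u,u\rangle^2>N^{-1/2}\big)\le\sup_{\rm admissible}\mathbb P_x\big(\|(I-A(x))^{-1}\eta\|^2>N^{1/5}\big)+o(1),$$

*where $o(1)$ depends only on $N$.*

*Proof.* As in [10], we may fix the algorithm's random seed and assume that it queries orthonormal vectors $v_1,\dots,v_T$ whose span contains $\hat u$. Let $\Pi_t$ project onto the orthogonal complement of $v_1,\dots,v_t$. The new information at step $t$ is

$$z_{ti}=\Pi_t\widetilde X_iv_t,\qquad d_{ti}=v_t^T\widetilde X_iv_t.$$

Given $u$, $x$ and the past, the compressions of the $X_i$ to the unqueried subspace remain independent GOE matrices with the same entry variances. Hence the new observations are conditionally independent, with

$$z_{ti}\sim\mathcal N(\theta_i\langle u,v_t\rangle\Pi_tu,\ \Pi_t/N),\qquad d_{ti}\sim\mathcal N(\theta_i\langle u,v_t\rangle^2,\ 2/N).$$

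Write $u=g/\|g\|$ with $g$ standard Gaussian, and let $\kappa=N/\|g\|^2$. Set

$$V=[v_1\cdots v_T],\quad f=V^Tg,\quad Z_i=[z_{1i}\cdots z_{Ti}],\quad Z=Z(\theta),\quad d_t=\sum_i\theta_id_{ti}.$$

Let $\mathbb P_0$ be the law under which $x$, $g$ and the transcript are independent, with the transcript generated from pure noise. Multiplying the conditional Gaussian densities gives

$$\log\frac{d\mathbb P}{d\mathbb P_0}=\kappa\langle g,Zf\rangle-\frac\kappa2\sum_tf_t^2\Big(\lambda^2\|\Pi_tu\|^2+\frac{\lambda^2}2\langle u,v_t\rangle^2-d_t\Big). \tag{5}$$

Define a third law $\mathbb Q$ as follows. Draw $x$ and the transcript as under $\mathbb P_0$, draw an independent standard Gaussian $\xi\in\mathbb R^N$, and put $g=(I-ZV^T)^{-1}\xi$. Since $V^TZ$ is strictly lower triangular, $\det(I-ZV^T)=1$. Therefore

$$\log\frac{d\mathbb Q}{d\mathbb P_0}=\langle g,Zf\rangle-\tfrac12\|Zf\|^2. \tag{6}$$

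Under $\mathbb Q$ we have $f=(I-A(x))^{-1}\eta$, where $A_i=\lambda q^{-1/2}V^TZ_i$ and $\eta=V^T\xi$ are jointly independent of $x$.

Let $\mathbf Z=[Z_1\cdots Z_q]$. Under $\mathbb Q$, each entry of $\mathbf Z^T\mathbf Z-I$ has second moment at most $3/N$. By Markov's inequality, the following hold with $\mathbb Q$-probability $1-o(1)$:

$$\|\mathbf Z^T\mathbf Z-I\|\le N^{-1/3},\qquad \max_t|d_t|\le\lambda N^{-1/3},\qquad\big|\|\xi\|^2-N\big|\le N^{2/3},$$

$$\|\eta\|^2\le N^{1/50},\qquad\|\mathbf Z^T\xi\|^2\le N^{1/5}.$$

These bounds imply admissibility. Let $\mathcal G$ be the event that they hold, with $\xi=g-Zf$, and that $\|f\|^2\le N^{1/5}$. On $\mathcal G$,

$$\|Zf\|^2=\lambda^2\|f\|^2(1+O(N^{-1/3})),\qquad|\langle g,Zf\rangle|\le3\lambda^2N^{1/5},$$

$$\kappa=1+O(N^{-1/3}),\qquad\|V^Tu\|^2\le2N^{-4/5}.$$

So (5) and (6) differ by $O(\lambda^2N^{1/5-1/3})=o(1)$ on $\mathcal G$, and $\mathbb P(\mathcal G)\ge\mathbb Q(\mathcal G)-o(1)$. The result follows because $\langle\hat u,u\rangle^2\le2N^{-4/5}$ on $\mathcal G$. □

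## III. Lower bounds for data-driven fusion

By Theorem 1, a successful algorithm must build matrices for which $A(x)$ has an approximate fixed vector for many sign patterns $x$. We show that such matrices must be large. Expectations in this section are over uniform $x\in\{\pm1\}^q$.

**Lemma 1.** *Let $A_1,\dots,A_q$ be any real $n\times n$ matrices satisfying (4), and let $0<\epsilon<1$. Suppose that $\phi:\{\pm1\}^q\to\mathbb R^n$ satisfies*

$$\|\phi(x)-A(x)\phi(x)\|^2\le\epsilon^2n^{-1/2}\|\phi(x)\|^2\quad\text{for all }x. \tag{7}$$

*Then*

$$\sum_i\|\mathbb E\,x_i\phi\phi^T\|_F^2\ge(1-\epsilon)^2qs\,\|\mathbb E\,\phi\phi^T\|_F^2.$$

*Proof.* Put $e=\phi-A(x)\phi$ and $\Sigma=\mathbb E\phi\phi^T$. Then

$$\Sigma=\sum_iA_i\,\mathbb E[x_i\phi\phi^T]+\mathbb E[e\phi^T].$$

By (4), the sum has squared Frobenius norm at most $(qs)^{-1}\sum_i\|\mathbb Ex_i\phi\phi^T\|_F^2$. By Cauchy–Schwarz and (7),

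$$\|\mathbb Ee\phi^T\|_F^2\le\mathbb E\|e\|^2\,\|\Sigma\|\le\epsilon^2n^{-1/2}\operatorname{tr}(\Sigma)\|\Sigma\|\le\epsilon^2\|\Sigma\|_F^2.$$

The triangle inequality completes the proof. □

The next lemma is the source of the Hermite thresholds. For a matrix-valued function $G$, write $\|G\|_{4/3}=(\mathbb E\|G\|_F^{4/3})^{3/4}$.

**Lemma 2.** *Fix $\ell\ge1$ and $b>h_\ell$. There are $C$ and $q_0$, depending only on $\ell$ and $b$, such that for $q\ge q_0$ and every function $G$ from $\{\pm1\}^q$ to positive semidefinite matrices of any size,*

$$\sum_i\|\mathbb Ex_iG\|_F^2\ge b\sqrt q\,\|\mathbb EG\|_F^2\quad\Longrightarrow\quad\|\mathbb EG\|_F^2\le Cq^{-\ell}\|G\|_{4/3}^2.$$

*Proof.* Let $x_S=\prod_{i\in S}x_i$ and $\omega_k=\sum_{|S|=k}\|\mathbb Ex_SG\|_F^2$. Bonami's inequality says that the noise operator $T_{1/\sqrt3}$ is a contraction from $L^{4/3}$ to $L^2$ [15]. Since $\|T_{1/\sqrt3}G\|_F\le T_{1/\sqrt3}\|G\|_F$ pointwise, it gives

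$$\omega_k\le3^k\|G\|_{4/3}^2. \tag{8}$$

Suppose that the lemma fails. Then along some sequence $q\to\infty$ we have $\omega_1\ge b\sqrt q\,\omega_0>0$ and $\|G\|_{4/3}^2/\omega_0=o(q^\ell)$.

Weight a uniform pair $(x,y)$ by $\operatorname{tr}(G(x)G(y))/\omega_0$. This is a probability density because $G$ is positive semidefinite. Let $\nu_q$ be the resulting law of $t=\langle x,y\rangle/\sqrt q$. Its mean is $\omega_1/(\sqrt q\,\omega_0)\ge b$.

The Krawtchouk polynomials $\mathrm{Kr}_k(t)=k!\,q^{-k/2}\sum_{|S|=k}x_Sy_S$ obey

$$\mathrm{Kr}_{k+1}=t\,\mathrm{Kr}_k-k\Big(1-\frac{k-1}q\Big)\mathrm{Kr}_{k-1}.$$

Thus $\mathrm{Kr}_k$ is monic, and its coefficients converge to those of $He_k$. By (8),

$$\int\mathrm{Kr}_k\,d\nu_q=k!\,q^{-k/2}\omega_k/\omega_0\to0\qquad\text{for each }k\ge2\ell.$$

For even $k$ we have $\mathrm{Kr}_k(t)\ge t^k/2-C_k$, so each moment of $\nu_q$ stays bounded. A subsequence therefore converges, with all its moments, to a law $\nu$. This law has mean at least $b$, and $\int He_k\,d\nu=0$ for all $k\ge2\ell$.

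Let $\mathcal N$ be the standard Gaussian law, and put

$$\varrho=\sum_{k<2\ell}\Big(\int He_k\,d\nu\Big)\frac{He_k}{k!}.$$

The measures $\nu$ and $\varrho\,d\mathcal N$ have the same moments. Summing the even moments shows that both integrate $\cosh(at)$ for every $a$. Their Fourier transforms are thus entire with the same Taylor series, and $\nu=\varrho\,d\mathcal N$.

It follows that $\varrho\ge0$. Its degree is therefore even, and so at most $2\ell-2$. The $\ell$-point Gauss–Hermite rule is exact up to degree $2\ell-1$, has positive weights, and has its nodes at the zeros of $He_\ell$ [16]. Hence $\int(h_\ell-t)\varrho\,d\mathcal N\ge0$. The mean of $\nu$ is then at most $h_\ell<b$, a contradiction. □

For weaker signals we use entropy. For $0<a\le1$, define

$$J(a)=\frac12\int_0^\infty\frac{a^2\,dr}{ar^2+2r+a}=\frac{a^2\operatorname{arccosh}(1/a)}{2\sqrt{1-a^2}},$$

with $J(1)=1/2$. The integral shows that $J$ is increasing and that $J(ca)\ge c^2J(a)$ for $0<c\le1$.

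**Lemma 3.** *Under the hypotheses of Lemma 1,*

$$\mathbb P_x(\phi(x)\ne0)\le n\exp\big(-qJ((1-\epsilon)^2s)\big).$$

*Proof.* Let $B$ be the support of $\phi$, assumed nonempty. We first apply a Sinkhorn scaling. The function

$$\frac12\sum_{x,y\in B}p_xp_y\langle\phi(x),\phi(y)\rangle^2-\frac1{|B|}\sum_{x\in B}\log p_x$$

attains its minimum on $(0,\infty)^B$. Replace $\phi(x)$ by $\sqrt{p_x}\,\phi(x)$ at a minimizer, which preserves (7). By stationarity, the Gram matrix $K=(\langle\phi(x),\phi(y)\rangle)_{x,y\in B}$ now satisfies $(K^2)_{xx}=1/|B|$.

Thus $\sigma=K^2$ has trace one, constant diagonal and rank at most $n$. With $D_i=\operatorname{diag}(x_i)_{x\in B}$, Lemma 1 reads

$$\bar s:=\frac1q\sum_i\operatorname{tr}(KD_iKD_i)\ge(1-\epsilon)^2s. \tag{9}$$

Let $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$ and $\mathcal E_i\sigma=(\sigma+D_i\sigma D_i)/2$. The difference $S(\mathcal E_i\sigma)-S(\sigma)$ is the relative entropy of $\sigma$ with respect to $\mathcal E_i\sigma$. Relative entropy does not increase under completely positive trace-preserving maps [17]. The $\mathcal E_i$ are commuting maps of this kind, and their product sends $\sigma$ to $I/|B|$. Telescoping gives

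$$\log|B|-\log n\le\sum_i\big(S(\mathcal E_i\sigma)-S(\sigma)\big). \tag{10}$$

Fix $i$, and put $\Delta=KD_iK$ and $\psi(z)=-S(\sigma+z\Delta)$ for $|z|\le1$. The two blocks of $\mathcal E_i\sigma$ have the same nonzero eigenvalues as $K\frac{I\pm D_i}2K=(\sigma\pm\Delta)/2$. Hence

$$S(\mathcal E_i\sigma)-S(\sigma)=\log2-\chi_i,\qquad\chi_i=\tfrac12(\psi(1)+\psi(-1))-\psi(0).$$

Working on the range of $\sigma$, we have for $|z|<1$

$$\psi''(z)=\int_0^\infty\operatorname{tr}\big[(\Delta(\sigma+z\Delta+r)^{-1})^2\big]\,dr.$$

The integrand is the sum of $c^2/(1+zc)^2$ over the eigenvalues $c\in[-1,1]$ of $(\sigma+r)^{-1/2}\Delta(\sigma+r)^{-1/2}$. So $\psi''$ is convex, and Taylor's formula gives $\chi_i\ge\psi''(0)/2$.

Let $k_a$ be the positive eigenvalues of $K$. In the corresponding eigenbasis, set

$$\pi_{ab}=\frac{k_ak_b}q\sum_i(D_i)_{ab}^2,\qquad y_{ab}=\frac{k_a^2+k_b^2}{2k_ak_b},\qquad j(y)=\int_0^\infty\frac{dr}{r^2+2yr+1}.$$

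Evaluating $\psi''(0)$ in this basis gives $q^{-1}\sum_i\chi_i\ge\frac12\sum_{a,b}\pi_{ab}\,j(y_{ab})$. Moreover $\sum\pi_{ab}=\bar s$ and $\sum\pi_{ab}y_{ab}\le\sum_ak_a^2=1$. Since $j$ is convex and decreasing, Jensen's inequality yields

$$\frac1q\sum_i\chi_i\ge\tfrac12\bar s\,j(1/\bar s)=J(\bar s).$$

Combining this with (9) and (10) proves the claim. □

We now apply these lemmas at every time scale of the algorithm.

**Theorem 2.** *Assume (3) and $q,\lambda\le N^{1/100}$, with $N$ larger than an absolute constant. Suppose that an algorithm makes fewer than $T$ queries and has $\langle\hat u,u\rangle^2>N^{-1/2}$ with probability at least $1/2$.*

*(a) For $\ell\ge1$ and $b>h_\ell$, there are $c>0$ and $q_0$, depending only on $\ell$ and $b$, such that if $q\ge q_0$ and $\sqrt q/\lambda^2\ge b$, then*

$$T\ge\min\{N^{1/100},\ c\,q^\ell\log N\}.$$

*(b) With $M=\min\{N^{1/100},e^{qJ(\lambda^{-2})}\}$ and an absolute constant $c>0$,*

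$$T\ge\min\Big\{N^{1/100},\ \frac{c\,M\log N}{\log^2(q\lambda M)}\Big\}.$$

*Proof.* Assume $T\le N^{1/100}$. Fix admissible data, and pad them with zeros to a size $T'<2T$ that is a power of two. Put

$$f=(I-A(x))^{-1}\eta,\qquad F_t=\max\Big\{N^{1/20},\sum_{r\le t}f_r^2\Big\},\qquad\epsilon=1/q.$$

Note that $s\ge(1-\epsilon)\lambda^{-2}$ and that principal submatrices inherit (4). Also $\|A(x)\|^2\le1/s$. Thus $f_t^2\le2\eta_t^2+2F_{t-1}/s$, which gives $F_t\le(5/s)F_{t-1}$.

For a parameter $2\le\Lambda\le N^{1/10}$, call an interval $(r,t]$ *active* if $F_t>\Lambda F_r$. Let $p(n)$ be the largest probability that a given interval of length $n$ is active.

Start from $(0,T']$ and bisect active intervals until only inactive intervals and active singletons remain. The number of pieces is at most one plus the number of active dyadic intervals. Therefore $\log(F_{T'}/F_0)\le\log\Lambda+Y$, where $Y\ge0$ and

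$$\mathbb EY\le2T\Gamma,\qquad\Gamma=p(1)\log(5/s)+\log\Lambda\sum_{n=1,2,4,\dots}\frac{p(n)}n.$$

The event $\|f\|^2>N^{1/5}$ forces $Y\ge\frac1{20}\log N$, so it has probability at most $40T\Gamma/\log N$. By Theorem 1, this probability is at least $1/4$ for some admissible data. For those data,

$$T\ge\frac{\log N}{160\,\Gamma}. \tag{11}$$

It remains to bound $\Gamma$. Fix an interval $(r,t]$ of length $n$ that is active with probability $p$.

(a) Take $\Lambda=2$. Let $\phi=(f_1,\dots,f_t)/\sqrt{F_t}$ when the interval is active, and $\phi=0$ otherwise. In the first case $\phi$ is a unit vector. Its squared residual for the leading $t\times t$ blocks of the $A_i$ is at most

$$\|\eta\|^2/F_t\le\tfrac12N^{-3/100}\le\epsilon^2t^{-1/2}.$$

So (7) holds in dimension $t$. By Lemma 1, for large $q$ the function $G=\phi\phi^T$ satisfies the hypothesis of Lemma 2 with $(b+h_\ell)/2$ in place of $b$.

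The last $n$ diagonal entries of $\mathbb EG$ sum to at least $p/2$. Hence

$$\frac{p^2}{4n}\le\|\mathbb EG\|_F^2\le Cq^{-\ell}p^{3/2}.$$

Thus $p(n)\le\min\{1,(4Cn/q^\ell)^2\}$, and the dyadic sum in $\Gamma$ is $O(q^{-\ell})$. The other term is $O(q^{-2\ell}\log q)$. Now (11) gives (a).

(b) Take $\Lambda=1+4q^2\sqrt M/s$, which is at most $N^{1/10}$. For $n\le M$, let $\phi=(f_{r+1},\dots,f_t)$ when the interval is active, and $\phi=0$ otherwise. Use the principal blocks of the $A_i$ on $(r,t]$.

On the active set, the squared residual is at most $2\|\eta\|^2+2F_r/s\le4F_r/s$, while $\|\phi\|^2\ge(\Lambda-1)F_r$. So (7) holds, and Lemma 3 gives

$$p(n)\le n\exp\big(-q(1-1/q)^6J(\lambda^{-2})\big)\le e^3n/M.$$

For $n>M$, use $p(n)\le1$. Then $\Gamma=O(\log^2(q\lambda M)/M)$, and (11) gives (b). □

## IV. A data-driven fusion algorithm with matrix weights

We now replace the scalar weights of [1] by small matrices that serve all directions $\theta$ at once. In this section $q$, $\lambda$ and $\ell\ge1$ are fixed, and $N\to\infty$.

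Let $m=\binom{q+\ell}\ell$. Index an orthonormal basis $e_\alpha$ of $\mathbb R^m$ by the multi-indices $\alpha\in\mathbb Z_{\ge0}^q$ of degree $|\alpha|\le\ell$. With $\delta_i$ the $i$th unit multi-index, define

$$a_ie_\alpha=\sqrt{\alpha_i}\,e_{\alpha-\delta_i},\qquad B_i=a_i+a_i^T.$$

**Lemma 4.** *For every unit vector $w$, the top eigenvalue of $B(w)$ is at least $h_{\ell+1}$. Moreover,*

$$\Big\|\sum_iB_i\otimes B_i\Big\|\le h_{\ell+1}\sqrt{q+\ell}+2\ell.$$

*Proof.* In degrees below $\ell$ we have $a_ia_j^T-a_j^Ta_i=\delta_{ij}I$. Hence the vectors $(a(w)^T)^ke_0/\sqrt{k!}$, for $0\le k\le\ell$, are orthonormal. On their span, $B(w)$ is tridiagonal with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt\ell$. This matrix has characteristic polynomial $He_{\ell+1}$, which proves the first claim.

Let $P=\sum_ia_i\otimes a_i$. In bidegree $(n,n')$ with $n,n'<\ell$,

$$PP^T=P^TP+(q+n+n')I.$$

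By induction on $k=\min(n,n')$, the squared norm of $P^T$ on this block is at most $(k+1)(q+\max(n,n'))\le(k+1)(q+\ell)$. For each fixed $n-n'$, the operator $P+P^T$ is block tridiagonal in $k$. Comparison with the tridiagonal matrix above gives $\|P+P^T\|\le h_{\ell+1}\sqrt{q+\ell}$.

The remaining term is $\sum_i(a_i\otimes a_i^T+a_i^T\otimes a_i)$. Its norm is at most $2\ell$, by Cauchy–Schwarz and $\sum_ia_i^Ta_i\preceq\ell I$. □

Define

$$\gamma=\frac{\lambda^2h_{\ell+1}^2}{h_{\ell+1}\sqrt{q+\ell}+2\ell}. \tag{12}$$

---

**Algorithm 1:** Fusion with matrix weights at level $\ell$

**Require:** $1<\mu<\sqrt\gamma$; $\tau>1/(2\log\mu)$; an integer $L=L_N\to\infty$ with $Lq^{L+2}=o(\log N)$.

1. Set $W_i=\mu B_i/(\lambda h_{\ell+1})$ and $\Xi=\sum_iW_i^2\otimes I$.
2. Set $y_{-1}=0$, and draw a uniform unit vector $y_0\in\mathbb R^m\otimes\mathbb R^N$.
3. For $0\le k<\lceil\tau\log N\rceil$, compute
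$$y_{k+1}=\Big(\sum_iW_i\otimes\widetilde X_i\Big)y_k-\Xi y_{k-1}.$$
4. Let $k_*$ maximize $\|y_k\|$. The *candidates* are the nonzero blocks in $\mathbb R^N$ of the $y_j$ with $\max(0,k_*-L)\le j<k_*$, scaled to unit length.
5. Let $\mathcal K$ be the span of the images of the candidates under all products of at most $L$ of the $\widetilde X_i$.

**return** unit vectors $\hat w\in\mathbb R^q$ and $\hat u\in\mathcal K$ maximizing $\hat u^T\widetilde X(\hat w)\hat u$.

---

**Theorem 3.** *Suppose that $\gamma>1$. For every $\theta$ of norm $\lambda$, Algorithm 1 satisfies $\hat w\to\theta/\lambda$ and $\langle\hat u,u\rangle^2\to1-\lambda^{-2}$ in probability. Consequently,*

$$\mathcal C(q,\lambda)\le\frac{2\ell}{\log\gamma}\binom{q+\ell}\ell.$$

*Proof.* The $B_i$ have at most $2\ell m$ nonzero entries in total. Each iteration therefore uses at most $2\ell m$ products, each of the form $\widetilde X_iv$. The final stage uses $o(\log N)$ products. Letting $\mu\uparrow\sqrt\gamma$ and $\tau\downarrow1/\log\gamma$ gives the stated count.

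We now prove correctness. The assertions below hold with probability tending to one. By Lemma 4, the top eigenvalue of $W(\theta)$ is at least $\mu$, and $\|\sum_iW_i\otimes W_i\|\le\mu^2/\gamma<1$.

*The noise is stable.* Put $U=I_m\otimes u$ and

$$H_0(z)=I-z\sum_iW_i\otimes X_i+z^2\Xi.$$

We use strong convergence [18], [19]: a fixed polynomial in independent GOE matrices, with fixed matrix coefficients, converges in norm and in normalized trace to the same polynomial in free semicircular variables.

Realize these variables as $l_i+l_i^*$ on the full Fock space. Here $l_i^*l_j=\delta_{ij}I$, and each $l_i^*$ kills the vacuum. With $\mathcal L=\sum_iW_i\otimes l_i$, the free version of $H_0(z)$ is

$$(I-z\mathcal L^*)(I-z\mathcal L).$$

Let $\Psi(M)=\sum_iW_iMW_i$. Then $\|\mathcal L^k\|^2=\|\Psi^k(I)\|\le\sqrt m\,(\mu^2/\gamma)^k$. So the free version is invertible on a disc $|z|\le r$ with $r>1$. Its inverse is $(I-z\mathcal L)^{-1}(I-z\mathcal L^*)^{-1}$, whose vacuum expectation is $I_m$.

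Apply strong convergence to $cI-H_0(z)^*H_0(z)$, for large $c$ and a fine finite net of $z$. This gives

$$\sup_{|z|\le r}\|H_0(z)^{-1}\|\le C. \tag{13}$$

For real $z$, the inverse can be approximated in norm by polynomials in $H_0(z)$. Since $u$ is uniform and independent of the noise, quadratic forms in $u$ concentrate at normalized traces. Hence

$$U^TH_0(z)^{-1}U\to I_m\qquad\text{for each }0<z<1. \tag{14}$$

*The iterates grow.* Let $H(z)=H_0(z)-zUW(\theta)U^T$. Choose $z_1\in(1/\mu,1)$ with $\tau\log(1/z_1)>1/2$, and let $\xi$ be a top unit eigenvector of $W(\theta)$. By (14), the quadratic form of $H(z_1)$ at $H_0(z_1)^{-1}U\xi$ has a limit of at most $1-z_1\mu<0$.

Since $H(0)=I$, there are $z_0\in(0,z_1)$ and a unit vector $\zeta$ with $H(z_0)\zeta=0$. Both are independent of $y_0$. The recursion gives

$$\langle\zeta,\ y_k-z_0\Xi y_{k-1}\rangle=z_0^{-k}\langle\zeta,y_0\rangle.$$

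As $\sqrt{mN}\langle\zeta,y_0\rangle$ is asymptotically standard normal, $\|y_{k_*}\|\to\infty$.

*Growth forces overlap.* Write $H_0(z)^{-1}=\sum_kR_kz^k$. By (13), $\|R_k\|\le Cr^{-k}$. Solving the recursion gives

$$y_k=R_ky_0+\sum_{0\le j<k}R_{k-1-j}UW(\theta)U^Ty_j.$$

Take $k=k_*$. For a large constant $L_0$, the first term and the terms with $j<k_*-L_0$ have total norm at most $\|y_{k_*}\|/2$. Hence, for a constant $\delta>0$, some $j\in[k_*-L_0,k_*)$ has

$$\|U^Ty_j\|\ge\delta\|y_{k_*}\|\ge\delta\|y_j\|.$$

So one of the at most $mL_0$ candidates from this window has $|\langle v,u\rangle|\ge\delta$.

*Refinement.* Let $\tilde u_1,\dots,\tilde u_N$ be the eigenvectors of $\widetilde X_*=\widetilde X(\theta/\lambda)$, with $\tilde u_1$ the top one. Given the data and $y_0$, the density of $u$ is proportional to $\exp(N\lambda u^T\widetilde X_*u/2)$. It is invariant under sign changes of the coordinates in this eigenbasis. Thus any unit vector $v$ determined by the data and $y_0$ satisfies

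$$\mathbb E\big\langle v,\ u-\langle u,\tilde u_1\rangle\tilde u_1\big\rangle^2\le\mathbb E\max_{j\ge2}\langle u,\tilde u_j\rangle^2.$$

The right side tends to zero. Indeed, by the Sherman–Morrison formula, the spectral measure of $\widetilde X_*$ at $u$ converges to the law with Cauchy transform $G_{\rm sc}/(1-\lambda G_{\rm sc})$, where $G_{\rm sc}$ is the semicircle transform. This law has no atom in $[-2,2]$.

Applying this to the $mL_0$ candidates shows that one of them has $|\langle v,\tilde u_1\rangle|\ge\delta/2$. The Rayleigh quotient of $\widetilde X_*$ at $\widetilde X_*^Lv\in\mathcal K$ then tends to $\lambda+1/\lambda$.

The top eigenvalue of $\widetilde X(w)$ is Lipschitz in $w$, so it converges uniformly over unit vectors $w$. Its limit has the unique maximum $\lambda+1/\lambda$ at $w=\theta/\lambda$. Hence $\hat w\to\theta/\lambda$ and $\hat u^T\widetilde X_*\hat u\to\lambda+1/\lambda$. The spectral gap gives $\langle\hat u,\tilde u_1\rangle^2\to1$, which proves (2). □

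## V. The cost of data-driven fusion

**Corollary 1.** *For model (1) with GOE noise, the following hold as $q\to\infty$.*

*(a) If $\ell\ge1$ and $q/\lambda^4=\beta$ are fixed with $h_\ell^2<\beta<h_{\ell+1}^2$, then $\mathcal C(q,\lambda)=\Theta(q^\ell)$.*

*(b) If $\lambda\to\infty$ and $q/\lambda^4\to\infty$, then*

$$\log\mathcal C(q,\lambda)=(1+o(1))\frac{q\log\lambda}{\lambda^4}.$$

*(c) If $\lambda>1$ is fixed, then $\log\mathcal C(q,\lambda)=\Theta(q)$.*

*Proof.* An algorithm satisfying (2) meets the success hypothesis of Theorem 2 for large $N$. Theorem 2(a) gives the lower bound in (a), and Theorem 2(b) gives the other two. For (b) we use $J(\lambda^{-2})\sim\lambda^{-4}\log\lambda$ and $\log(q\lambda)=o(q\lambda^{-4}\log\lambda)$.

The upper bounds follow from Theorem 3, together with $h_\ell\sim2\sqrt\ell$ [16].

- In (a), $\gamma\to h_{\ell+1}/\sqrt\beta>1$.
- In (b), take $\ell=\lceil(1+\delta)q/(4\lambda^4)\rceil$. Then $\gamma\to\sqrt{1+\delta}$ and $\log\binom{q+\ell}\ell\sim4\ell\log\lambda$. Let $\delta\downarrow0$.
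- In (c), take $\ell=\lceil aq\rceil$. Then $\gamma\to2\lambda^2\sqrt a/(\sqrt{1+a}+\sqrt a)$, which exceeds $1$ for large $a$. □

Table I lists the first regimes of part (a).

**Table I.** Number of products needed to match the optimal weights.

| Range of $q/\lambda^4$ | Products |
|---|---|
| $(0,\ 1)$ | $\Theta(q\log N)$ |
| $(1,\ 3)$ | $\Theta(q^2\log N)$ |
| $(3,\ 3+\sqrt6)$ | $\Theta(q^3\log N)$ |
| $(3+\sqrt6,\ 5+\sqrt{10})$ | $\Theta(q^4\log N)$ |

Trying scalar weights from a fixed list is far more expensive. Under (3), Hoeffding's inequality gives $\mathbb P(|\langle w,\theta\rangle|>1)\le2e^{-q/(2\lambda^2)}$ for each unit $w$. A list that contains a combination above the phase transition for half of the sign patterns must therefore have length at least $\frac14e^{q/(2\lambda^2)}$. In every row of Table I, this is exponential in $\sqrt q$.

Theorem 2 also allows $q$ to grow with $N$. For fixed $\lambda$ and $\log N/(100J(\lambda^{-2}))\le q\le N^{1/100}$, part (b) requires $N^{1/100-o(1)}$ products. With known signs, $O(\log N)$ products suffice.

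## VI. Conclusion

We determined how many matrix-vector products are needed to extend data-driven fusion to spiked GOE matrices that are individually below the phase transition. For fixed $q$, the accuracy of the optimal weights can be reached throughout the recoverable region $\lambda>1$. As the signal weakens, the cost rises through the powers of $q$, with jumps at the Hermite zeros, and it is exponential in $q$ at fixed $\lambda$.

The exact order of the cost at the thresholds $\sqrt q/\lambda^2=h_\ell$ remains open, as does the exact exponential rate for fixed $\lambda$. Our upper bound takes $N\to\infty$ first, and our lower bounds stop at $N^{1/100}$ queries. It is natural to ask whether both extend up to the trivial limit of about $N$ products per matrix.
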